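# Sharp rates for Ledoit-Wolf linear shrinkage between four and eight moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how closely a data-driven combination of the identity and the sample covariance can approach the best such combination in Frobenius loss. The $n$ observations are iid with unknown mean, and the only hypothesis on their law is an averaged bound on the $q$-th moments of the principal components, $4\le q\le 8$. When the dimension is proportional to $n$, we prove that the minimax regret is of order $n^{-4(q-2)/(3q)}$. In that regime, the eighth moments assumed by Ledoit and Wolf are therefore necessary and sufficient for the rate $1/n$. In the same regime, the four estimators studied by Oriol and Miot have worst-case regret of exact order $n^{-(3/2-4/q)}$. They converge with four moments, but are rate-suboptimal for every $q<8$. A trimmed estimate of the shrinkage intensity attains the optimal rate without knowing $q$. For $q=4$ we obtain the minimax rate in every dimension.

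## 1. Introduction and related work

Linear shrinkage estimates a $p\times p$ covariance matrix $\Sigma$ by $\rho_1I+\rho_2S$, where $S$ is the sample covariance. Ledoit and Wolf [1] gave data-driven coefficients which asymptotically match the oracle $\Sigma^{**}$, the combination closest to $\Sigma$. Their theory needs no independence between coordinates. It assumes that $p/n$ is bounded, that the principal components have bounded eighth moments on average, and that their fourth-order cross moments are small.

Oriol and Miot [2] proved the same convergence with an unknown mean, for four estimators called LW_u, LW_m, LW_r and LW_s. Their simulations raise two questions that their theorems do not answer. Four moments appear to be enough, so what do the eighth moments provide? And why does LW_u converge faster than the others when $p/n$ is large?

Earlier results with fewer moments restrict the dependence between coordinates. Bodnar, Gupta and Parolya [3] obtain almost sure convergence with $4+\varepsilon$ moments, for linear transforms of iid entries. Touloumis [4] estimates the intensity consistently with an unknown mean, in a model whose mixed moments factorize up to order four. In other directions, Bartz and Müller [5] relax the restrictions on the spectrum, Utpala and Sriperumbudur [6] prove oracle bounds for a fixed law under Bernstein-type conditions, and Fonseca [7] examines the intensity when the fourth moment is infinite. We know of no sharp rate under the eigenbasis moment condition of [1,2].

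We keep only that condition, with an exponent $q$ in place of 8. For $p$ proportional to $n$, the worst-case excess risk over $\Sigma^{**}$ has the following exact orders.

| | $q=4$ | $4\le q\le8$ | $q=8$ |
|---|---|---|---|
| Each of the four estimators of [2] | $n^{-1/2}$ | $n^{-(3/2-4/q)}$ | $n^{-1}$ |
| Best possible choice of $(\rho_1,\rho_2)$ | $n^{-2/3}$ | $n^{-4(q-2)/(3q)}$ | $n^{-1}$ |

The upper bound for LW_u holds in every dimension. The other three estimators pay an additional term of order $p/n^3$, which answers the second question.

The main lower bound hides rare, long observations inside large eigenspaces, where the moment condition cannot detect that they occupy few directions. Choosing the intensity then requires counting those directions. This is a uniformity testing problem of the kind studied by Paninski [8], and we treat it by the $\chi^2$ mixture method [9]. The upper bounds use norm truncation from robust covariance estimation [10], a split-sample inner product as in [11], and Hoeffding's averaging over permutations [12]. An interpolation inequality replaces the assumption on cross moments.

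## 2. Notation, definitions and hypotheses

**Notation 1.** The observations $x_1,\dots,x_n\in\mathbb R^p$ are iid with covariance $\Sigma$. We put $\tilde x_k=x_k-\frac1n\sum_lx_l$ and $S=\frac1{n-1}\sum_k\tilde x_k\tilde x_k^\top$. As in [1,2], $\langle A,B\rangle=\mathrm{tr}(AB^\top)/p$ and $\|A\|^2=\langle A,A\rangle$. We also write $|A|_F^2=p\|A\|^2$, and $|x|$ for the Euclidean norm.

**Notation 2.** Throughout, $p\ge2$ and $n$ exceeds a sufficiently large absolute constant. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For $4\le q\le 8$ we set
$$\gamma=\frac{4(q-2)}{3q},\qquad \kappa=\frac32-\frac4q,\qquad\text{so that}\quad\gamma-\kappa=\frac{8-q}{6q}.$$

Our single hypothesis is Assumption 2 of [2] with a general exponent. Normalizing the bound to 1 only fixes the scale.

**Assumption 1** (*The class $\mathcal P_q$*). For some decomposition $\Sigma=\Gamma\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\,\Gamma^\top$ with $\Gamma$ orthogonal, the vector $y=\Gamma^\top(x_1-\mathbb Ex_1)$ satisfies
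$$\frac1p\sum_{i=1}^p\mathbb E|y_i|^q\le1.$$

**Definition 1** (*Basic quantities*). Let $\mu=\langle\Sigma,I\rangle$, $\Delta=\Sigma-\mu I$ and $\alpha=\|\Delta\|$. Let $m=\langle S,I\rangle$, $D=S-mI$ and $d=\|D\|$. Finally, let
$$G=\frac1{pn^2}\sum_k|\tilde x_k|^4.$$

**Definition 2** (*Regret*). A *linear rule* is an estimator $\hat\Sigma=\rho_1I+\rho_2S$ whose coefficients are arbitrary measurable functions of the sample. The oracle $\Sigma^{**}$ is the orthogonal projection of $\Sigma$ on the span of $I$ and $S$:
$$\Sigma^{**}=\mu I+\theta D/d,\qquad\theta=\langle\Sigma,D\rangle/d,$$
with $\Sigma^{**}=\mu I$ if $d=0$. The regret and the minimax regret over linear rules are
$$\mathrm{Reg}(\hat\Sigma)=\mathbb E\big[\|\hat\Sigma-\Sigma\|^2-\|\Sigma^{**}-\Sigma\|^2\big]=\mathbb E\|\hat\Sigma-\Sigma^{**}\|^2,\qquad\mathcal R_q(n,p)=\inf_{\hat\Sigma}\sup_{\mathcal P_q}\mathrm{Reg}(\hat\Sigma).$$

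**Definition 3** (*The estimators of [2]*). For $a\in\mathbb R$, let $\bar a=\min(a_+,d^2)$ and $S[a]=mI+(\bar a/d^2)D$, with $S[a]=mI$ if $d=0$. Put
$$b_u=\frac{n^2G}{(n-2)(n-3)}-\frac{(n+1)\|S\|^2}{n(n-3)}-\frac{(n-1)\,pm^2}{n(n-2)(n-3)},$$
$$b_m=\frac{n^2G}{(n-1)^2}-\frac{\|S\|^2}n,\qquad b_r=b_m+\frac{\|S\|^2}{n(n-1)^2}.$$
The estimators LW_u, LW_m and LW_r are $S[d^2-b]$ for $b=b_u,b_m,b_r$. The ScikitLearn estimator LW_s is $(n-1)/n$ times LW_m.

**Remark 1.** The closed form of $b_u$ is known from the theory of U-statistics [13], [6, Example 2]. The Appendix checks that it equals the statistic of [2, Lemma 9].

## 3. Theoretical results

The proofs are collected in the Appendix. The estimators we analyze are translation invariant and rotation equivariant, so for upper bounds we take $\mathbb Ex_1=0$ and $\Gamma=I$.

The argument $a$ of $S[a]$ estimates $\alpha^2$. Because of the clipping, its error is naturally measured by
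$$\Phi(y,z)=\frac{y^2}{|y|+z}\quad(z\ge0),\qquad\Phi(0,0)=0.$$

**Lemma 1.** *For every sample and every $a\in\mathbb R$,*
$$\|S[a]-\Sigma^{**}\|^2\lesssim\|\mathrm{diag}(S-\Sigma)\|^2+\Phi(a-\alpha^2,d^2+\alpha^2).$$

The next lemma lets us replace $d^2$ by $G$, which depends only on the lengths of the centered observations.

**Lemma 2.** *For every law in $\mathcal P_4$ there is a random variable $H\ge0$ with $\mathbb EH\lesssim1/p$ and $G\lesssim d^2+\alpha^2+H$.*

Cross moments are controlled by uncorrelatedness alone.

**Lemma 3** (*Interpolation inequality*). *Let $\mathbb Euu^\top=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and let $z\in\mathbb R^p$ be supported on a set $J$ of coordinates. Then, with $0/0=0$,*
$$\mathbb E\frac{(u\cdot z)^4}{|u|^2}\le\Big(\sum_{i\in J}\lambda_i\Big)\sum_iz_i^4.$$

**Definition 4** (*Split statistic*). Let $N=\lfloor n/6\rfloor$ and $u_k=(x_{2k-1}-x_{2k})/\sqrt2$ for $k\le3N$. Divide these indices into consecutive blocks $I_1,I_2,I_3$ of size $N$. For $h\ge0$, define
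$$B=\sum_{k\in I_3}|u_k|^4,\qquad A_1=\frac1N\sum_{k\in I_1}u_ku_k^\top\mathbf 1\{h|u_k|^4\le B\},\qquad A_2=\frac1N\sum_{k\in I_2}u_ku_k^\top,$$
$$a_h=\langle A_1,A_2\rangle-\langle A_1,I\rangle\langle A_2,I\rangle.$$

Only one factor is trimmed, and $h=0$ means no trimming.

**Lemma 4.** *For $4\le q\le8$ and every law in $\mathcal P_q$,*
$$\mathbb E\,\Phi(a_h-\alpha^2,G+\alpha^2)\lesssim\begin{cases}n^{-\kappa},&h=0,\\ n^{-\gamma}+1/p,&h=n^{1/3}.\end{cases}$$

**Definition 5** (*Trimmed estimator*). LW_t is the linear rule $S[a_h]$ with $h=n^{1/3}$.

This rule needs no knowledge of the mean, the scale or $q$.

**Theorem 1** (*Upper bound*). *For $4\le q\le8$ and every $p$,*
$$\sup_{\mathcal P_q}\mathrm{Reg}(\mathrm{LW\_t})\lesssim n^{-\gamma}+1/p.$$

For the lower bounds, the usual testing argument must be adapted to a target that depends on the sample.

**Lemma 5.** *Let $P_0$ and finitely many laws $P_T$ have covariances $\Sigma_0$ and $\Sigma_T$. Let $Q$ be the average of the $P_T^{\otimes n}$, and assume $\mathrm{TV}(P_0^{\otimes n},Q)\le1/4$. Suppose that a statistic $t$ equals $\langle\Sigma_T-\Sigma_0,D\rangle$ almost surely under each $P_T^{\otimes n}$, and that*
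$$P_0^{\otimes n}(t\ne0,\ t^2\ge\eta d^2)\ge1/2.$$
*Then every linear rule has regret at least $\eta/16$ under one of these laws.*

**Theorem 2** (*Lower bounds for all linear rules*).

1. *For $4\le q\le8$ and $p\ge n^{2/3}$, $\ \mathcal R_q(n,p)\gtrsim n^{-\gamma}\min(1,n/p)^{1-4/q}$.*
2. *For every $p$, $\ \mathcal R_4(n,p)\gtrsim\min(p/n,1/p)$.*
3. *For every $p$ and $q\ge4$, $\ \mathcal R_q(n,p)\gtrsim1/n$.*

These bounds use centered laws, so they also apply to coefficients computed with knowledge of the mean.

**Corollary 1** (*Minimax rates*). *Let $4\le q\le8$ and $K_0\le p/n\le K_1$ with $K_0>0$. For $n$ large, and with constants depending only on $K_0,K_1$,*
$$\mathcal R_q(n,p)\asymp n^{-4(q-2)/(3q)}.$$
*For $q=4$, with no condition on $p/n$,*
$$\mathcal R_4(n,p)\asymp\begin{cases}p/n,&p\le n^{1/2},\\ 1/p,&n^{1/2}\le p\le n^{2/3},\\ n^{-2/3},&p\ge n^{2/3}.\end{cases}$$

We finally compare the existing estimators with this benchmark.

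**Theorem 3** (*Exact rates of the four estimators*). *For $4\le q\le8$ and $p\ge\sqrt n$,*
$$\sup_{\mathcal P_q}\mathrm{Reg}(\mathrm{LW\_u})\asymp n^{-\kappa},\qquad\sup_{\mathcal P_q}\mathrm{Reg}(\hat\Sigma)\asymp n^{-\kappa}+\frac p{n^3}\quad\text{for }\hat\Sigma\in\{\mathrm{LW\_m},\mathrm{LW\_r},\mathrm{LW\_s}\}.$$
*The upper bounds also hold for $p<\sqrt n$.*

In particular, Theorem 3 of [2] remains true with four moments and without Assumptions 1 and 3 of that paper. For the other three estimators, uniform convergence to $\Sigma^{**}$ holds exactly when $p=o(n^3)$. Since $\mathcal P_q\subset\mathcal P_8$ for $q\ge8$, we also get $\mathcal R_q(n,p)\asymp1/n$ for those $q$ and all $p$.

## 4. Extremal distributions

Each law below has a rare component of probability $\varepsilon$. A *spike* is a vector $\pm\varrho e_j$ with a uniform sign, where $(e_j)$ is the canonical basis.

### 4.1. Spikes with a hidden support

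Let $p\ge n^{2/3}$ and $p_0=\min(p,n)$. Set
$$\varepsilon=\frac{n^{-2/3}}{25},\qquad M=\lceil p_0\sqrt\varepsilon\,\rceil,\qquad\ell=\lceil M\sqrt{p_0/n}\,\rceil,\qquad M'=M+\ell,$$
$$\varrho^2=p_0\varepsilon^{-2/q},\qquad\sigma_0=\frac{\varepsilon\varrho^2}{M'},\qquad\sigma_1=\frac{\varepsilon\varrho^2}M.$$
Split the first $p_0$ coordinates into $\{1,\dots,M'\}$ and two further sets, each of size at least $p_0/3$. Let $\Pi,\Pi_0,\Pi_1$ be the three coordinate projections.

With probability $1-\varepsilon$, draw $x$ from $\mathcal N\big(0,(\sigma_0\Pi_0+\sigma_1\Pi_1)/(1-\varepsilon)\big)$. Otherwise draw a spike. Under $P_0$, its index is uniform on $\{1,\dots,M'\}$. Under $P_T$, it is uniform on a subset $T$ of size $M$.

The spikes thus belong to the eigenspace of $\sigma_0$ under $P_0$, and to that of $\sigma_1$ under $P_T$. Both eigenspaces have dimension at least $p_0/3$.

### 4.2. Spikes that are rarely seen

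Here $q=4$. Set
$$\varepsilon=\frac1{4n},\qquad M=\lceil p/\sqrt n\,\rceil\le\frac p2,\qquad\lambda=\frac p{M\sqrt n}\le1,\qquad\varrho^2=\frac{\lambda M}\varepsilon.$$
Let $\Pi$ project on the first $M$ coordinates. With probability $1-\varepsilon$, draw $x$ from $\mathcal N\big(0,\lambda(I-\Pi)/(1-\varepsilon)\big)$. Otherwise, $x=0$ under $P_0$, while under $P_1$ it is a spike with uniform index $j\le M$. Then $\Sigma_0=\lambda(I-\Pi)$ and $\Sigma_1=\lambda I$.

### 4.3. Colliding spikes

Let $p\ge\sqrt n$, and set
$$\varepsilon=\frac1n,\qquad M=\lceil100p/\sqrt n\,\rceil,\qquad\varrho^2=pn^{2/q},\qquad\lambda=\frac{\varrho^2}{nM}\le1.$$
With probability $\varepsilon$, draw a spike with uniform index $j\le M$. Otherwise let $x=\sqrt{\lambda/(1-\varepsilon)}\sum_{j>M}\pm e_j$, with independent uniform signs. Then $\Sigma=\lambda I$.

### 4.4. Assumptions check

*Moments.* In every dimension $k$ there is an orthogonal matrix with entries bounded by $\sqrt{2/k}$, for instance the Hartley matrix $k^{-1/2}(\cos+\sin)(2\pi ij/k)$. Use it to choose the basis of the eigenspace containing the spikes.

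If that eigenspace has dimension $k$, the spikes contribute at most $\varepsilon(2\varrho^2/k)^{q/2}\lesssim1$ to each $\mathbb E|y_i|^q$. The other component contributes $O(1)$, by Gaussian moments or Khintchine's inequality. The laws of Sections 4.2 and 4.3 therefore belong to $\mathcal P_q$ after multiplying $x$ by a small absolute constant $c$. In Section 4.1 at most $p_0$ principal components are nonzero, so we may multiply $x$ by $c(p/p_0)^{1/q}$.

*Repeated eigenvalues are not essential.* With probability $\zeta$, replace $x$ by a centered Gaussian vector with the same eigenbasis and small, distinct, positive eigenvalues. For small $\zeta$, the new law is in $\mathcal P_q$ and has a simple positive spectrum. As $\zeta\to0$ with $n$ fixed, the sample is unchanged with probability tending to one, and the oracle converges uniformly in the sample. The lower bounds built on these laws therefore persist for simple spectra.

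*Cross moments.* The sum of squared covariances in Assumption 3 of [2] is at most $\mathbb E(x_1\cdot x_2)^4$. For $p\asymp n$, in Sections 4.1 and 4.3, this is $O(\varepsilon^2\varrho^8/M+p^2)$. The quantity required to vanish in that assumption is then $O(n^{16/(3q)-1})$ and $O(n^{8/q-3/2})$ respectively. Both tend to zero for $q>16/3$. Restoring that assumption would thus not give the rate $1/n$ for any $q<8$.

## 5. Conclusion

Four moments suffice for Ledoit-Wolf shrinkage with unknown mean to converge to $\Sigma^{**}$. When $p\asymp n$, no linear rule attains the rate $1/n$ uniformly with fewer than eight. Between those thresholds the usual intensities lose a factor $n^{(8-q)/(6q)}$ in the worst case, and trimming removes this loss.

For $4<q<8$, we have not determined the minimax rate when $p/n\to\infty$ or $p=o(n^\gamma)$.

## Appendix

For a centered law, put $t_1=\mathrm{tr}\,\Sigma$, $t_2=\mathrm{tr}\,\Sigma^2$ and $c_4=\mathbb E|x|^4-t_1^2-2t_2$. Direct expansion gives the standard identities
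$$\begin{gathered}\mathbb E|S|_F^2=t_2+\frac{c_4}n+\frac{t_1^2+t_2}{n-1},\qquad\mathbb E(\mathrm{tr}\,S)^2=t_1^2+\frac{c_4}n+\frac{2t_2}{n-1},\\ \mathbb E\sum_k|\tilde x_k|^4=\frac{(n-1)(n^2-3n+3)}{n^2}c_4+\frac{(n-1)^2}n(t_1^2+2t_2).\end{gathered}\tag{1}$$
In particular,
$$\mathbb E|S-\Sigma|_F^2+\mathrm{Var}(\mathrm{tr}\,S)\lesssim\mathbb E|x|^4/n,\tag{2}$$
and (2) applies equally to any projection of $x$. On $\mathcal P_4\supset\mathcal P_q$ we have $\mu\le\|\Sigma\|\le1$, $\mathbb E|x|^4\le p^2$, $\mathbb EG\lesssim p/n$ and $\mathbb E\|\mathrm{diag}(S-\Sigma)\|^2\lesssim1/n$.

By (1), $\mathbb Eb_u=\mathbb E\|S-\Sigma\|^2$. The statistic of [2, Lemma 9] satisfies the same finite-sample identity. By Halmos' uniqueness theorem [14], two symmetric statistics with equal expectations under every finitely supported law are identical. This proves Remark 1.

We use three properties of $\Phi$.

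- **(a)** $\frac12\min(|y|,y^2/z)\le\Phi(y,z)\le\min(|y|,y^2/z)$.
- **(b)** $\Phi(\cdot,z)$ is convex, and $\Phi(y+y',z)\le2\Phi(y,z)+2\Phi(y',z)$.
- **(c)** If $z'\lesssim|y|+z+H$ with $H\ge0$, then $\Phi(y,z)\lesssim\Phi(y,z')+H$.

For (c), distinguish the cases $H\ge|y|$ and $H<|y|$.

### A.1. Proof of Lemma 1

Let $e=\|\mathrm{diag}(S-\Sigma)\|$. Then $|m-\mu|\le e$, which settles the case $d=0$. For $d>0$,
$$\|S[a]-\Sigma^{**}\|^2=(m-\mu)^2+(\bar a/d-\theta)^2.$$
Since $\Delta$ is diagonal and $\theta d=\langle\Delta,D\rangle=\alpha^2+\langle\Delta,S-\Sigma\rangle$, we have $|\theta|\le\alpha$ and $|\theta d-\alpha^2|\le\alpha e$. It follows that $\alpha\le d+e$.

If $d\le e$, then $|\bar a/d-\theta|\le d+\alpha\le3e$.

If $d>e$, then $\alpha\le2d$, and $\alpha^2$ lies within $3de$ of $[0,d^2]$. Clipping is a contraction, so with $y=a-\alpha^2$,
$$|\bar a/d-\theta|\le\min(|y|/d,d)+5e.$$
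Finally, $\min(y^2/d^2,d^2)\le\min(y^2/d^2,|y|)\le10\,\Phi(y,d^2+\alpha^2)$. ∎

### A.2. Proof of Lemma 2

Put $G'=n^2G/(n-1)^2$. Expanding $|S|_F^2$ and using Cauchy–Schwarz gives
$$G'\le\|S\|^2\le pm^2\le nG'.\tag{3}$$
If $p\ge2n$, then $d^2=\|S\|^2-m^2\ge G'/2$, and we take $H=0$.

Suppose $p<2n$ and $\mu>0$, the case $\mu=0$ being trivial. Let $S_0=\frac1n\sum_kx_kx_k^\top$. As $S-S_0=-\frac1{n(n-1)}\sum_{k\ne l}x_kx_l^\top$, we have $\mathbb E|S-S_0|_F^2\lesssim1$. Also $p\,\mathbb E(m-\mu)^2\lesssim1$ and $\sum|\tilde x_k|^4\le16\sum|x_k|^4$. It therefore suffices to prove
$$n^{-2}\sum_k|x_k|^4\lesssim|S_0-\mu I|_F^2+|\Delta|_F^2+H',\qquad H'\ge0,\quad\mathbb EH'\lesssim\mu^2.\tag{4}$$
We use the following consequence of $(t-v)_+\le t^2/(4v)$:
$$\mathbb EY=-v\le0\ \text{ and }\ \mathrm{Var}\,Y\lesssim\mu^2v\quad\Longrightarrow\quad\mathbb EY_+\lesssim\mu^2.\tag{5}$$

Call $x_k$ *long* if $|x_k|^2>4n\mu$, and *short* otherwise. An observation is long with probability at most $p/(4n)\le1/2$. Write $x_k=z_k+z_k'$, where $z_k$ keeps the coordinates in $J=\{i:\lambda_i\le2\mu\}$.

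*Long observations.* The eigenvalues of the Gram matrix $(x_k\cdot x_l/n)$ majorize its diagonal, and its nonzero eigenvalues are those of $S_0$. By convexity,
$$\sum_k(|x_k|^2/n-\mu)_+^2\le|S_0-\mu I|_F^2.$$
This bounds the contribution of the long observations to (4).

*Short observations outside $J$.* Let $V=n^{-2}\sum_{\rm short}|z_k'|^4$. Then $\mathbb EV\le4\mu\sum_{i\notin J}\lambda_i\le8|\Delta|_F^2$. Since $V$ is a sum of independent terms in $[0,16\mu^2]$, we have $\mathrm{Var}\,V\le16\mu^2\mathbb EV$. By (5), $\mathbb E(V-2\mathbb EV)_+\lesssim\mu^2$.

*Short observations inside $J$.* Condition on the indices and values of the long observations. The short $z_k$ are then iid, with second-moment matrix $\Sigma'\preceq4\mu I$. Put $\xi_k=z_kz_k^\top-\Sigma'$. Then $|\xi_k|_F\lesssim n\mu$, and for any symmetric $U$,
$$\mathbb E[\mathrm{tr}(\xi_kU)^2]\le\mathbb E[|z_k|^2\,z_k^\top U^2z_k]\le16n\mu^2|U|_F^2.\tag{6}$$
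Let $\Xi=n^{-1}\sum_{\rm short}\xi_k$, $\ V'=n^{-2}\sum_{\rm short}|\xi_k|_F^2$ and $O=|\Xi|_F^2-V'$. The bound on $|\xi_k|_F$ gives $\mathrm{Var}\,V'\lesssim\mu^2\mathbb EV'$. The terms of $O$ indexed by distinct unordered pairs are centered and orthogonal, so (6) gives $\mathbb EO^2\lesssim\mu^2\mathbb EV'$. Applying (5) to $-V'-2O$ yields
$$\mathbb E(V'-2|\Xi|_F^2)_+\lesssim\mu^2.$$

The $J\times J$ block of $S_0-\mu I$ is $\Xi+U$, for a matrix $U$ fixed by the conditioning. Decomposing $\Xi$ along $U$ and its orthogonal complement gives
$$|\Xi|_F^2\le|S_0-\mu I|_F^2+\mathrm{tr}(\Xi U)^2/|U|_F^2.$$
The last term is omitted if $U=0$, and has expectation at most $16\mu^2$ by (6). Since $n^{-2}\sum_{\rm short}|z_k|^4\le2V'+32\mu^2p/n$, this proves (4). ∎

### A.3. Proof of Lemma 3

Consider the linear map $z\mapsto(u\cdot z)/|u|$ from $\mathbb C^J$ to functions on $\{u\neq0\}$, equipped with the measure $|u|^2dP$. Its norm from $\ell^2$ to $L^\infty$ is at most 1. Its norm from $\ell^\infty$ to $L^2$ is at most $(\sum_J\lambda_i)^{1/2}$, because $\mathbb E|u\cdot z|^2=\sum_J\lambda_i|z_i|^2$. By the Riesz–Thorin theorem, its norm from $\ell^4$ to $L^4$ is at most the geometric mean $(\sum_J\lambda_i)^{1/4}$. Taking fourth powers gives the claim. ∎

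### A.4. Proof of Lemma 4

Set $s=2-4/q\in[1,3/2]$, $\bar h=\max(h,1)$ and $\varepsilon=\bar h/n$. Define
$$\omega=\varepsilon^{s-3/2}/n.$$
Then $\omega=n^{-\kappa}$ for $h=0$, and $\omega=n^{-\gamma}$ for $h=n^{1/3}$. In both cases $\varepsilon^s\le\omega$ and $1/n\le\omega$.

We may assume $B>0$. Indeed, the argument applies uniformly with $B+\zeta$ and $G+\zeta$ in place of $B$ and $G$, and Fatou's lemma then lets $\zeta\downarrow0$.

Let $u,u'$ be new independent copies of $u_1$. Their covariance is $\Sigma$. Put
$$g(u)=\frac1p\sum_iu_i^4,\qquad w(u)=\max(B,|u|^4),\qquad\varphi(u)=\frac{|u|^4}{w(u)},\qquad f=\mathbb E[\varphi(u)\mid B],$$
where $u_i$ here denotes a coordinate of $u$. Assumption 1 and Jensen's inequality give $\mathbb Eg^{q/4}\lesssim1$.

#### A.4.1. The random threshold

We have $\varphi(u)\le2|u|^4/(B+|u|^4)$. Write $f^k$ using $k$ independent copies of $u$, and assign to each copy its own group of $\lfloor N/k\rfloor$ terms of $B$. Exchangeability within each group gives $\mathbb Ef^k\le(2k/N)^k$. Thus every fixed moment of $1+nf$ is bounded.

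For the rest of this proof we condition on the block $I_3$, and allow $\lesssim$ to hide a fixed power of $1+nf$. These factors disappear on taking the final expectation. With this convention, $f\lesssim1/n$.

#### A.4.2. Truncated moments

For any function $0\le\psi\le1$,
$$\mathbb E[g\psi^{1/2}]\lesssim(\mathbb E\psi)^{s-1}.\tag{7}$$
This is immediate for $q=4$. For $4<q\le8$ it follows from Hölder's inequality, since the exponent conjugate to $q/4$ is at least 2.

Define
$$R_1=\mathbb E[uu^\top\mathbf 1\{\bar h|u|^4>B\}],\qquad R_2=\mathbb E[uu^\top\mathbf 1\{|u|^4>B\}],$$
and let $r=\|\mathrm{diag}R_2\|$ and $\tau=\mathrm{tr}(\Sigma-R_2)$. The two events have probabilities at most $\bar hf$ and $f$. Cauchy–Schwarz and (7) give
$$\|\mathrm{diag}R_1\|^2\lesssim\varepsilon^s,\qquad r^2\lesssim n^{-s},\qquad\tau\le\sqrt{Bf}\lesssim\sqrt{B/n}.\tag{8}$$

Let $J=\{i:\lambda_i\ge2(R_2)_{ii}\}$, so that $\sum_J\lambda_i\le2\tau$. For a fixed vector $z$, Lemma 3 and Cauchy–Schwarz give respectively
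$$\mathbb E\frac{(u\cdot z_J)^4}{|u|^2}\le2\tau p\,g(z),\qquad\mathbb E(u\cdot z_{J^c})^2\le2\sum_i(R_2)_{ii}z_i^2\le2pr\sqrt{g(z)}.\tag{9}$$

#### A.4.3. A weighted variance bound

For $j=1,2$, put $E_j=A_j-\Sigma+R_j$ and $W_j=\max_{k\in I_j}w(u_k)$. Since $\sum_k|u_k|^4\le2\sum_k|\tilde x_k|^4$, both $B$ and $W_j$ are at most $2pn^2G$.

Let $c_1(u)=\mathbf 1\{h|u|^4\le B\}$ and $c_2(u)=1$. For any fixed symmetric $V$ and any positive nonincreasing function $L$, we claim that
$$\mathbb E[\langle E_j,V\rangle^2L(W_j)]\lesssim\frac1{np^2}\,\mathbb E[(u^\top Vu)^2c_j(u)L(w(u))].\tag{10}$$

If $j=1$ and $h>0$, then $E_j$ is a centered average of terms supported on $\{w(u)=B\}$. The claim follows from $L(W_j)\le L(B)$ and the variance formula.

In the other cases, $E_j$ is such a centered average plus $N^{-1}\sum_{I_j}u_ku_k^\top\mathbf 1\{|u_k|^4>B\}$. For this second part, apply Cauchy–Schwarz over its nonzero terms, and use $L(W_j)\le L(w(u_k))$. Given the value of one nonzero term, the expected number of nonzero terms is at most $1+Nf$. This proves (10).

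#### A.4.4. Decomposition of the error

Put $v=\alpha^2+r^2$ and $Z=G+v$. By (c) and (8), it suffices to bound $\mathbb E\Phi(a_h-\alpha^2,Z)$. With $F_j=A_j-\Sigma=E_j-R_j$,
$$\begin{aligned}a_h-\alpha^2={}&\big[\langle\Delta,F_1+F_2\rangle-\langle F_1,I\rangle\langle F_2,I\rangle\big]+\langle E_1,E_2\rangle\\&-\big[\langle E_1,R_2\rangle+\langle R_1,E_2\rangle\big]+\langle R_1,R_2\rangle.\end{aligned}$$
By (b), we may treat the four parts separately, using either bound in (a).

*The diagonal part.* It is at most $\alpha\delta+\delta^2$ in absolute value, where $\delta=\|\mathrm{diag}F_1\|+\|\mathrm{diag}F_2\|$. Its contribution is therefore $\lesssim\mathbb E\delta^2\lesssim1/n+\varepsilon^s\lesssim\omega$.

*The bilinear part.* Use $Z\ge\sqrt{W_1W_2}/(2pn^2)$, and apply (10) to each of the two independent blocks with $L(t)=t^{-1/2}$. This gives
$$\mathbb E\frac{\langle E_1,E_2\rangle^2}Z\lesssim\frac1p\,\mathbb E\frac{(u\cdot u')^4c_1(u)}{\sqrt{w(u)w(u')}}\le\frac2p\,\mathbb E\frac{(u\cdot u')^4c_1(u)\mathbf 1\{|u|\le|u'|\}}{\sqrt{w(u)w(u')}}.$$
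The last step uses symmetry and the monotonicity of $c_1$ in $|u|$.

Let $\psi=\min(1,\bar h\varphi)$, so that $\mathbb E\psi\lesssim\varepsilon$. Where the last integrand is nonzero, $\varphi(u)\le\psi(u')/\bar h\le\varphi(u')$. Splitting $u'=u'_J+u'_{J^c}$ bounds that integrand by
$$8\,\frac{(u\cdot u'_J)^4}{|u|^2}\sqrt{\frac{\psi(u')}{\bar hB}}+8\,(u\cdot u'_{J^c})^2\varphi(u').$$
Integrate in $u$ using (9), then in $u'$ using (7) and (8). The contribution is
$$\lesssim\frac{\tau\,\mathbb E[g\psi^{1/2}]}{\sqrt{\bar hB}}+r\,\mathbb E[\varphi\sqrt g]\lesssim\frac{\varepsilon^{s-1}}{\sqrt{n\bar h}}+n^{-(s+1)/2}\lesssim\omega.$$

*The mixed part.* Apply (10) with $L(t)=1/(t+pn^2v)$. For $V\in\{R_1,R_2\}$,
$$\mathbb E\frac{\langle E_j,V\rangle^2}Z\lesssim\frac np\,\mathbb E\frac{(u^\top Vu)^2}{w(u)+pn^2v}.\tag{11}$$
Since $0\preceq V\preceq\Sigma$, we have $0\le u^\top Vu\le\mu|u|^2+p\alpha\sqrt{g(u)}$. Hence (11) is $\lesssim nf/p+1/n\lesssim1/p+1/n$, which suffices when $h=n^{1/3}$.

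When $h=0$ we have $R_1=R_2$, and we need a bound without $1/p$. Let $\mathbb E'$ integrate over $u'$. By Cauchy–Schwarz and the second inequality of (9),
$$(u^\top R_2u)^2\lesssim f\,\mathbb E'[(u\cdot u'_J)^4\mathbf 1\{|u'|^4>B\}]+p^2r^2g(u).$$
Now use $w(u)\ge|u|^2\sqrt B$, the first inequality of (9), and (7). Then (11) is
$$\lesssim nf\,\frac\tau{\sqrt B}\,n^{1-s}+\frac1n\lesssim n^{1/2-s}=\omega.$$

*The bias.* Since $\mu\le\tau/p+r$,
$$0\le\langle R_1,R_2\rangle\le\langle\Sigma,R_2\rangle\le(\mu+\alpha)r\le(\tau/p+2\sqrt v)\,r.$$
By (8), $\tau^2/p^2\lesssim nG/p$. Thus $\langle R_1,R_2\rangle^2/Z\lesssim(n/p+1)n^{-s}$. This is always at most $1/p+1/n$, and it is $\lesssim n^{1/2-s}$ if $p\ge\sqrt n$.

In the remaining case, $h=0$ and $p<\sqrt n$, use $\Phi(y,Z)\le|y|$ and
$$\|R_2\|^2\le(\mathrm{tr}R_2)^2/p\le pr^2\lesssim n^{1/2-s}.$$

Summing the four contributions and averaging over $I_3$ proves the lemma. ∎

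### A.5. Proof of Theorem 1

By Lemma 2 and (c),
$$\Phi(a_h-\alpha^2,d^2+\alpha^2)\lesssim\Phi(a_h-\alpha^2,G+\alpha^2)+H.$$
Lemmas 1 and 4 then bound the regret by a constant times $1/n+n^{-\gamma}+1/p$, and $\gamma\le1$. ∎

### A.6. Proof of Lemma 5

On $\{d>0\}$, a linear rule satisfies $\|\hat\Sigma-\Sigma^{**}\|^2\ge(\rho_2d-\theta)^2$. Under $P_0$, $\theta$ equals the statistic $\theta_0=\langle\Sigma_0,D\rangle/d$. Under every $P_T$, it equals $\theta_0+t/d$.

The event in the statement has mass at least $1/4$ under the measure $\min(P_0^{\otimes n},Q)$. For that measure, $d>0$ almost everywhere on the event, because $t\neq0$. There,
$$(\rho_2d-\theta_0)^2+(\rho_2d-\theta_0-t/d)^2\ge\eta/2.$$
Hence the regret under $P_0$ plus the average regret under the $P_T$ is at least $\eta/8$. ∎

### A.7. Proof of Theorem 2

*Part 1.* Take the laws of Section 4.1 before rescaling, with $T$ ranging over all subsets of size $M$. Put $\lambda=\varepsilon^{1/2-2/q}\le1$. Since $p_0\ge n^{2/3}$, the quantities rounded up in the definitions of $M$ and $\ell$ exceed 1. Therefore
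$$M'\le2M,\qquad\ell\le2M\sqrt{p_0/n},\qquad\sigma_0\asymp\sigma_1\asymp\lambda,\qquad\sigma_1-\sigma_0=\sigma_0\ell/M\asymp\lambda\sqrt{p_0/n}.$$

We first bound the total variation distance. Let $T,T'$ be independent uniform subsets, and let $Y$ count the indices of $\{1,\dots,M'\}$ lying in neither. Then $Y$ is hypergeometric with mean $\ell^2/M'$, and
$$\int\frac{dP_T\,dP_{T'}}{dP_0}=1-\varepsilon+\frac{\varepsilon M'|T\cap T'|}{M^2}=1+\frac{\varepsilon M'}{M^2}(Y-\mathbb EY).$$
Let $\nu=n\varepsilon M'/M^2\le2n\sqrt\varepsilon/p_0\le1$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [12, Theorem 4]. Hence
$$1+\chi^2(Q\,\|\,P_0^{\otimes n})\le\mathbb Ee^{\nu(Y-\mathbb EY)}\le e^{(e^\nu-1-\nu)\mathbb EY}\le e^{\nu^2\ell^2/M'}.$$
The last exponent is at most $16n\varepsilon^2p_0/M\le16n\varepsilon^{3/2}=16/125$. Thus $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/4$.

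We next separate the oracles. The matrices $\Sigma_T$ and $\Sigma_0$ have the same trace. Under $P_T$, the coordinates in $\{1,\dots,M'\}\setminus T$ vanish. So under $P_T$,
$$\langle\Sigma_T-\Sigma_0,D\rangle=t:=(\sigma_1-\sigma_0)\,\mathrm{tr}(\Pi S)/p,$$
and this statistic does not depend on $T$.

Under $P_0$, $\mathrm{tr}(\Pi S)$ has mean $\varepsilon\varrho^2$ and variance $\lesssim\varepsilon\varrho^4/n$, by (2). Since $n\varepsilon$ is large, it exceeds $\varepsilon\varrho^2/2$ with probability at least $3/4$.

Also $\mathbb E|x|^4\lesssim\lambda^2p_0^2$ and $|\Delta|_F^2\lesssim\lambda^2p_0^2/n$. For the latter, use $|\Delta|_F\le|\Sigma_0-\sigma_0I|_F$ if $p\le n$, and $|\Delta|_F\le|\Sigma_0|_F$ if $p>n$. By (2) and Markov's inequality, $pd^2\lesssim\lambda^2p_0^2/n$ with probability at least $3/4$. Lemma 5 therefore applies with
$$\eta\asymp\frac{(\varepsilon\varrho^2)^2}{pp_0}=\frac{p_0}p\,\varepsilon^{2-4/q}\asymp\frac{p_0}p\,n^{-\gamma}.$$
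The rescaling of Section 4.4 multiplies this bound by $c^4(p/p_0)^{4/q}$, which gives the claim.

*Part 2.* For the laws of Section 4.2, $\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le n\varepsilon=1/4$. Take $t=\lambda\langle\Pi,D\rangle$, which equals $-\lambda Mm/p$ under $P_0$. Under $P_0$ we also have
$$\mathbb Em\ge\lambda/2,\qquad\mathrm{Var}\,m\lesssim\lambda^2/n,\qquad\mathbb Ed^2\lesssim\lambda^2(M/p+p/n)\lesssim\lambda^2M^2/p.$$
By the inequalities of Chebyshev and Markov, Lemma 5 applies with $\eta\asymp\lambda^2/p\asymp\min(p/n,1/p)$.

*Part 3.* Let $x$ be uniform on $\{-1,1\}^p$ with probability $\pi$, and zero otherwise. This law is in every $\mathcal P_q$, and $\Sigma^{**}=\Sigma=\pi I$. For $\pi=1/2$ and $\pi=1/2+1/(8\sqrt n)$, the two sample laws have $\chi^2$ divergence at most $e^{1/16}-1$, so they overlap with mass at least $3/4$. The two oracles are at squared distance $1/(64n)$. Integrating over the overlap as in A.6 finishes the proof. ∎

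### A.8. Proof of Corollary 1

The lower bounds follow from Theorem 2. For $p\le\sqrt n$, the linear rule $S$ has regret at most $\mathbb E\|S-\Sigma\|^2\lesssim p/n$. The other upper bounds follow from Theorem 1. ∎

### A.9. Proof of Theorem 3

#### A.9.1. Upper bounds

By (3), each $b\in\{b_u,b_m,b_r\}$ satisfies
$$G-\frac{2\|S\|^2}n\le b\le\frac{n^2G}{(n-2)(n-3)},\qquad|b-b_u|\lesssim\frac Gn.\tag{12}$$
With $a=d^2-b$, the first inequality gives $G\le2d^2+|a-\alpha^2|+2m^2/n$. Lemma 1 and (c) then yield
$$\mathrm{Reg}(S[a])\lesssim1/n+\mathbb E\Phi(a-\alpha^2,G+\alpha^2).\tag{13}$$

Take $h=0$ in Definition 4, and let $\mathrm{Av}$ denote the average over all permutations of the sample. By Halmos' theorem, $\mathrm{Av}\,A_j=S$ and $\mathrm{Av}\langle A_1,A_2\rangle=\|S\|^2-b_u$. Writing $m_j=\langle A_j,I\rangle$, we obtain
$$d^2-b_u=\mathrm{Av}\,a_0+\mathrm{Av}[(m_1-\mu)(m_2-\mu)]-(m-\mu)^2.$$
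The last two terms have expected absolute value $\lesssim1/n$. Since $G$ is permutation invariant, (b) and Lemma 4 bound (13) by a constant times $n^{-\kappa}$ for LW_u.

For LW_m and LW_r, the last bound in (12) adds a term $\lesssim\mathbb EG/n^2\lesssim p/n^3$. For LW_s, use
$$\|\mathrm{LW\_s}-\Sigma^{**}\|\le\|\mathrm{LW\_m}-\Sigma^{**}\|+1/n.$$

#### A.9.2. Lower bounds

If $\Sigma$ is a multiple of $I$, then $\Sigma^{**}=\Sigma$ and $\mathrm{Reg}(S[a])\ge\mathbb E[\bar a^2/d^2]$. The same bound holds for LW_s, with a factor $(1-1/n)^2$.

Take the law of Section 4.3. With probability $\gtrsim1/M$, the sample contains exactly two spikes, and they are $\varrho e_j$ and $-\varrho e_j$ for some $j$. We work on this event.

The other observations and the sample mean are orthogonal to $e_j$. Their squared lengths are at most $2\lambda p\le\varrho^2/(50\sqrt n)$. Hence
$$\sum_k|\tilde x_k|^4\le2(\varrho^2+2\lambda p)^2+n(8\lambda p)^2\le2.1\varrho^4.$$
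By (12), $b\le2.2\varrho^4/(pn^2)$ for all three choices of $b$.

On the other hand, $S_{jj}=2\varrho^2/(n-1)$. Since $p\ge M\ge100$, we have $m\le S_{jj}(1/p+1/M)\le S_{jj}/50$. Therefore
$$d^2\ge(S_{jj}-m)^2/p\ge3.8\varrho^4/(pn^2).$$
It follows that $\bar a\ge0.4d^2$ on this event. All four estimators thus have regret
$$\gtrsim\frac1M\cdot\frac{\varrho^4}{pn^2}\asymp n^{4/q-3/2}=n^{-\kappa}.$$

It remains to obtain the term $p/n^3$. We may assume $p\ge n^2$, since otherwise it is at most $n^{-\kappa}$. Take $x\sim\mathcal N(0,I)$, which belongs to $\mathcal P_q$ after a constant rescaling. By (1),
$$\mathbb Ed^2\le\frac{p+1}{n-1},\qquad\mathbb E(d^2-b_m)=\frac{2(p+1)}{n(n-1)}-\frac2{p(n-1)},\qquad\mathbb E(b_r-b_m)\lesssim\frac p{n^4}.$$
So $\mathbb Ea\ge p/n^2$ for both $a=d^2-b_m$ and $a=d^2-b_r$. By (3), $b_r\ge b_m\ge0$, so $\bar a=a_+$. Cauchy–Schwarz now gives
$$\mathbb E[\bar a^2/d^2]\ge(\mathbb Ea)^2/\mathbb Ed^2\gtrsim p/n^3.\qquad∎$$
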